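# How Far Can the Compass Slip? The Exact High-Resolution Error of a One-Channel CNN Measuring an Off-Centre Disk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with one convolution channel and one linear layer is small enough to be designed by hand, yet its limits on elementary geometric tasks are unclear. We determine how well it can estimate the radius of a disk whose position, intensities and polarity are unknown. The images are unblurred and may contain Gaussian noise. The radius lies in $[r_0,r_1]$, the absolute contrast in $[\delta,1]$, and the centre in a disk or square of half-width $\rho$. For a ReLU network whose filter radius $\Delta$ is a fixed fraction of the image, we prove that the smallest worst-case root mean squared error tends to
$$\tfrac{1-\delta}{2}\,\big(\min(\rho-\Delta,\,r_1)-r_0\big)_+$$
as the resolution grows. The same quantity is a lower bound at every resolution and for every nondecreasing convex Lipschitz activation. With only positive polarity, the limit is zero for every admissible $\rho$. The lower bound comes from the commutativity of convolution, and the matching filters from a Kakeya configuration of wave packets.

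## 1 Introduction

When a neural network fails on a task, the fault may lie with its training or with its architecture. Separating the two requires knowing the best performance over all possible weights, which is rarely available even for small models.

Dagès, Lindenbaum and Bruckstein [1] proposed a setting in which such questions become tractable: estimating the radius of a centred pulse or disk with a single convolution channel. In one dimension, they designed a ReLU network for bright pulses on a dark background. They argued, under informal regularity assumptions, that it cannot be adapted to both polarities, whereas a sigmoid network can. In two dimensions, they observed the same failure after training and attributed it to the ReLU. Disks with unknown centres were studied empirically in [2]. We know of no proved lower bound for this architecture on disks, nor of a construction showing that the observed failure can be avoided.

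We show that the answer depends on a parameter that is fixed to zero in [1]: the distance $\rho$ by which the centre may move. We use unblurred images and a filter of radius $\Delta$, measured relative to the image. Errors are taken in the worst case over centres, intensities with contrast at least $\delta$, and radii in $[r_0,r_1]$. Writing
$$w=\big(\min(\rho-\Delta,\,r_1)-r_0\big)_+,\tag{1}$$
we obtain three results.

**(a)** With both polarities, every one-channel network with a nondecreasing convex Lipschitz activation has error at least $(1-\delta)w/2$. Nothing is assumed about the size or regularity of its weights.

**(b)** ReLU networks attain this bound as the resolution tends to infinity. In particular, the optimal error tends to zero exactly when $\rho\le r_0+\Delta$, which includes centred disks.

**(c)** With positive polarity only, the optimal ReLU error tends to zero for every admissible $\rho$.

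The constructions borrow ideas from harmonic analysis. Our filters use the parabolic scaling of curvelets [3]. The sensitivity of such filters to curvature was studied by Kutyniok and Petersen [4], and bent filters that select a curvature by Lessig, Petersen and Schäfer [5]. To reach the exact constant, we place randomised wave packets on a Kakeya configuration, an idea going back to Fefferman [6]. The configuration is a two-sided variant of the binary one used by Keich [7]. The resulting statement, that a filter's total response can approximate any nonnegative continuous function of curvature, is analogous to Falconer's theorem on prescribed projections [8]. Everything needed is proved here, with the filter design placed in an Appendix (App.).

## 2 Exercise on off-centre disks

### 2.1 Task and data

The pixels are the points of $D^{-1}\mathbb Z^2$ in $\Omega=[-\frac12,\frac12]^2$. Write $B(z,r)$ for the closed disk of centre $z$ and radius $r$. Fix $0<\delta<1$, $0<r_0<r_1$, $\rho\ge0$, $\Delta>0$ and $\sigma_n\ge0$.

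The set of centres $Z$ is any compact set such that
$$B(0,\rho)\subset Z\subset\{z:|z_2|\le\rho\},$$
for instance a disk or a square. To avoid boundary effects, we assume that every disk $B(z,r_1)$ with $z\in Z$ is at distance more than $2\Delta$ from the complement of $\Omega$.

An image is
$$u(x)=b+c\,\mathbf 1_{B(z,r)}(x)+\sigma_n\xi(x),$$
where $z\in Z$, $r\in[r_0,r_1]$, and the $\xi(x)$ are independent standard Gaussians. The intensities $b$ and $b+c$ lie in $[0,1]$, and $|c|\ge\delta$. The polarity is the sign of $c$.

### 2.2 Neural model

We use the architecture of [1]:
$$\mathcal R(u)=b_a+\sum_x a(x)\,\sigma\Big(b_h+\sum_{|y|\le\Delta}h(y)\,u(x+y)\Big).\tag{2}$$
Here $x$ ranges over pixels, $y$ ranges over $D^{-1}\mathbb Z^2$, and $u$ is padded with zeros. The filter $h$, the weight map $a$ and both biases are arbitrary.

The *error* of $\mathcal R$ is the supremum of $(\mathbb E|\mathcal R(u)-r|^2)^{1/2}$ over admissible $(z,r,b,c)$. For $\sigma=\mathrm{ReLU}$, let $E_\pm(D)$ be the infimum of the error over all weights. Let $E_+(D)$ be the same quantity when only $c>0$ is allowed.

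### 2.3 What can no choice of weights achieve?

Let $\sigma$ be nondecreasing, convex and Lipschitz. Suppose that $w>0$ and that a network has error $\varepsilon$ on both polarities. Write $\bar{\mathcal R}$ for its expected output as a function of the clean image.

**Combining the polarities.** Set $H=\sum_yh(y)$ and
$$\bar\sigma(t)=\mathbb E\,\sigma(b_h+t+\sigma_n\|h\|_2\,\xi),\qquad \xi\sim\mathcal N(0,1).$$
This function is convex and nondecreasing, so it has subgradients $p_0\ge0$ at $0$ and $p_1\ge0$ at $H$. Choose $\lambda\in[0,1]$ with $\lambda p_0=(1-\lambda)p_1$, and define
$$\psi(t)=\lambda\big(\bar\sigma(t)-\bar\sigma(0)\big)+(1-\lambda)\big(\bar\sigma(H-t)-\bar\sigma(H)\big).$$
Then $\psi$ is convex, $\psi(0)=0$, and $\psi\ge0$ by the subgradient inequalities. For $c\in[\delta,1]$, define on the lattice
$$K_{r,c}(x)=\psi\Big(c\sum_yh(y)\,\mathbf 1_{B(0,r)}(x+y)\Big).$$
These kernels are nonnegative and supported in $B(0,r+\Delta)$. Convexity gives
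$$K_{r,\delta}\le\delta K_{r,1}.\tag{3}$$

For a pixel $z\in Z$, mix a bright disk with a dark one:
$$G_{r,c}(z)=\lambda\,\bar{\mathcal R}\big(c\mathbf 1_{B(z,r)}\big)+(1-\lambda)\,\bar{\mathcal R}\big(1-c\mathbf 1_{B(z,r)}\big).$$
Both images are admissible, so $|G_{r,c}(z)-r|\le\varepsilon$. A unit that sees the disk sees no padding, and every other unit behaves as it does on a constant image. With $\beta=\lambda\bar{\mathcal R}(0)+(1-\lambda)\bar{\mathcal R}(1)$, we therefore have
$$G_{r,c}(z)-\beta=\sum_xa(z+x)K_{r,c}(x).\tag{4}$$

**Using a kernel as a distribution of centres.** For $r,r'\in[r_0,r_0+w]$, the kernels are supported in $B(0,\rho)\subset Z$. Hence
$$\sum_zK_{r',c'}(z)\big(G_{r,c}(z)-\beta\big)=\sum_zK_{r,c}(z)\big(G_{r',c'}(z)-\beta\big),\tag{5}$$
because both sides equal $\sum_{x,z}a(x+z)K_{r,c}(x)K_{r',c'}(z)$.

First take $r'=r$, $c=\delta$ and $c'=1$. If $K_{r,1}\ne0$, dividing by its sum and using (3) gives $|r-\beta|-\varepsilon\le\delta(|r-\beta|+\varepsilon)$. If $K_{r,1}=0$, then (4) gives $|r-\beta|\le\varepsilon$. In both cases,
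$$(1-\delta)|r-\beta|\le(1+\delta)\varepsilon\qquad\text{for }r\in[r_0,r_0+w].\tag{6}$$

Next suppose that $r_0+\varepsilon<\beta<r_0+w-\varepsilon$. Then $G_{r_0,1}-\beta<0<G_{r_0+w,1}-\beta$ at every pixel of $Z$. By (4), both corresponding kernels are nonzero, so (5) equates a negative number with a positive one. This is impossible.

It follows that $|r-\beta|\ge w-\varepsilon$ for $r=r_0$ or for $r=r_0+w$. Substituting in (6) gives $(1-\delta)w\le2\varepsilon$. The case $w=0$ being trivial, we have proved the following.

**Proposition 1.** *In the setting of Section 2.1, at every resolution, every network (2) with a nondecreasing convex Lipschitz activation has error at least $(1-\delta)w/2$ on data of both polarities.*

## 3 From the obstruction to optimal networks

### 3.1 What tools does a designer have?

We may design in the continuum. Let $h$ be smooth, of zero integral, and supported in $B(0,\Delta)$. Its *response* is
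$$s_r(x)=\int h(y)\,\mathbf 1_{B(0,r)}(x+y)\,dy.$$
Let $\Omega'=[-\frac12+\Delta,\frac12-\Delta]^2$, which contains the support of every $s_r(\cdot-z)$. For Lipschitz $a$ and $\sigma$, consider
$$b_a+\int_{\Omega'}a(x)\,\sigma\big(b_h+c\,s_r(x-z)\big)\,dx.\tag{7}$$

Use the sampled weights $D^{-2}h$ and $D^{-2}a\mathbf 1_{\Omega'}$ in (2). On $\Omega'$, each clean preactivation is a Riemann sum equal to $b_h+cs_r(x-z)+O(1/D)$, and its noise has standard deviation $O(1/D)$. The functions $s_r$ are uniformly Lipschitz. By Minkowski's inequality, the output differs from (7) by $O(1/D)$ in root mean square, uniformly over the data. It thus suffices to make (7) accurate.

Our main tool is a filter that activates only near chosen points of the disk's boundary, with a strength that is a chosen function of the radius. A *probe* consists of a unit vector $\nu$, an offset $v$ with $|v|<\Delta$, a continuous function $m:[r_0,r_1]\to[0,\infty)$, and an exponent $d\in\{1\}\cup\{7,8,9,\dots\}$. The following lemma is proved in App. A.

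**Lemma 1.** *Fix finitely many probes $(\nu_j,v_j,m_j,d_j)$, a bounded Lipschitz function $a_0$, and $\varepsilon>0$. For all small $\ell>0$, there is a smooth filter $h_\ell$ of zero integral, supported in the interior of $B(0,\Delta)$, whose response satisfies*
$$\Big|\ell^{-3}\!\int a_0(z+x)\big(cs_r(x)-1\big)_+dx-\sum_ja_0(z+r\nu_j-v_j)\,m_j(r)\,|c|^{d_j}\Big|\le\varepsilon\tag{8}$$
*for all $z$, all $r\in[r_0,r_1]$ and all $\delta\le|c|\le1$. Moreover, as $\ell\to0$, uniformly in $r$:*

*(i) $s_r=O(1)$ and $\int y_1h_\ell(y)\,dy=O(\ell^2)$.*

*(ii) There is a fixed number of points, depending on $r$ but not on $\ell$, such that $s_r\to0$ uniformly at any fixed positive distance from them. Also $|s_r|\le\frac12$ outside a set of area $O(\ell^3)$ lying within $O(\ell)$ of them.*

### 3.2 Main exercise: both polarities

**The weight map.** Fix $\eta>0$. Let $\alpha$ be the even function that equals $1$ on $[0,\rho]$, equals $-3$ on $[\rho+2\eta,\infty)$, and is affine in between. For $|y|\le\rho$,
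$$\alpha(y)=1,\qquad\alpha(y+\rho+\eta)+\alpha(y-\rho-\eta)=-2.\tag{9}$$
Take $a_0(x)=\alpha(x_2)$. Let $\mathcal A$ be the uniformly closed convex cone of functions of the admissible $(z,r,c)$ generated by the functions $a_0(z+r\nu-v)m(r)|c|^d$, over all probes.

For $F\in\mathcal A$ and any constant $\beta$, Lemma 1 shows that $\beta+F$ is a uniform limit of ReLU networks (7), with $b_h=-1$, $a=\ell^{-3}a_0$ and $b_a=\beta$.

**Positive contributions.** Take $\nu=(1,0)$ and $v=0$. By (9), $m(r)|c|^d\in\mathcal A$ for every allowed $m$ and $d$.

**Negative contributions.** If $r'+\Delta>\rho+\eta$, we can choose $\nu$ and $v$ with $r'\nu_2-v_2=\rho+\eta$. Pair this probe with its mirror image in the horizontal axis. By (9), the two values of $a_0$ sum to $-2+O(|r-r'|/\eta)$, whatever the centre.

Splitting $m$ by a fine partition of unity now shows that $-m(r)|c|^d\in\mathcal A$ whenever $m\ge0$ vanishes for $r\le\rho-\Delta+2\eta$.

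**Assembly.** Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ for $r\le\rho-\Delta+2\eta$ and to $1$ for $r\ge\rho-\Delta+3\eta$. Since $\delta>0$, the functions $m(r)t^d$ with $d\ge7$ span a dense subspace of $C([r_0,r_1]\times[\delta,1])$. Both signs are available after multiplication by $\chi$, so $\chi(r)\Psi(r,|c|)\in\mathcal A$ for every continuous $\Psi$.

We can therefore approximate
$$\beta+|c|(r-r_0)+\chi(r)\big(r-\beta-|c|(r-r_0)\big).$$
Its difference from $r$ is
$$(1-\chi(r))\big(\beta-r_0-(1-|c|)(r-r_0)\big).$$
Wherever $\chi<1$, we have $0\le(1-|c|)(r-r_0)\le(1-\delta)(w+3\eta)$. Choosing $\beta-r_0$ to be the midpoint of this interval gives an error of at most $(1-\delta)(w+3\eta)/2$. Since $\eta$ is arbitrary, this matches Proposition 1.

**Theorem 1.** *With the parameters of Section 2.1 fixed,*
$$\lim_{D\to\infty}E_\pm(D)=\frac{1-\delta}{2}\,\big(\min(\rho-\Delta,\,r_1)-r_0\big)_+.$$

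When $\rho\ge r_1+\Delta$, the best network retains a fraction $1-\delta$ of the error of the best constant guess. For the minimum contrast $\delta=50/255$ used in [1], this is about 80%.

### 3.3 Modified exercise: from two polarities to one

The mixture in Section 2.3 removed the part of the output that is linear in $c$. When $c>0$, we can use this part to cancel the dependence on contrast.

Set $\lambda=2/(\delta r_0)$ and $m(r)=\lambda r^2-2r/\delta\ge0$. Apply Lemma 1 with $a_0\equiv1$ and one probe having this $m$ and $d=1$. Form a filter $h$ by adding two terms to $h_\ell$:

- a two-point derivative, with mass $1/\delta$ at $0$ and mass $-1/\delta$ at $(\ell^3,0)$;
- the filter $\ell g$, where $g$ is fixed, smooth and supported in the interior of $B(0,\Delta)$, with $\int g=0$ and $\int y_1g=1$.

The response of $\ell g$ is $O(\ell)$. The response of the two-point derivative is $\pm1/\delta$ on two crescents and zero elsewhere. Each crescent has area $(2r+o(1))\ell^3$ and meets every horizontal line in length at most $\ell^3$.

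The crescents therefore meet the exceptional set of Lemma 1(ii) in area $O(\ell^4)$. Their part within distance $\theta$ of the exceptional points has area $O(\theta\ell^3)$, and on the remaining part the response of $h_\ell$ tends to zero. Outside the crescents and the exceptional set, the total response has modulus at most $1$. The two contributions thus add, and the response $s_r$ of $h$ satisfies
$$\ell^{-3}\!\int(cs_r-1)_+=c\,m(r)+2r\Big(\frac c\delta-1\Big)+e=\lambda cr^2-2r+e,\tag{10}$$
where $|e|\le\varepsilon+o(1)$ uniformly.

By Lemma 1(i), $\mu=\int y_1h=\ell+O(\ell^2)$. Fubini's theorem gives
$$\int s_r(x-z)\,dx=0,\qquad\int x_1s_r(x-z)\,dx=-\pi r^2\mu.\tag{11}$$

Now use the filter $-h$, the bias $b_h=1$, and the weight map
$$a(x)=-\tfrac12\ell^{-3}(1-\kappa x_1),\qquad\kappa=\frac{\lambda\ell^3}{\pi\mu}\to0,$$
with $b_a=-\int_{\Omega'}a$. Since $\mathrm{ReLU}(1-t)=1-t+(t-1)_+$, equations (10) and (11) show that the output (7) is
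$$-\tfrac12\big(-\lambda cr^2+\lambda cr^2-2r+e\big)+o(1)=r-\tfrac e2+o(1).$$

Finally, fix a small $\ell$ and mollify $h$. This changes $s_r$ arbitrarily little in $L^1$, uniformly in $r$, and makes Section 3.1 applicable. As $\varepsilon$ is arbitrary, we obtain the following.

**Theorem 2.** *With the parameters of Section 2.1 fixed, $E_+(D)\to0$ as $D\to\infty$, for every admissible $\rho$.*

### 3.4 Extension: adding a channel

Two ReLU channels implement the nonconvex activation $\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1)$. Up to an affine change of variable, this is the piecewise linear sigmoid of [1].

Applied after the two-point derivative above, it produces the indicator of one crescent, for either polarity. The constant weight map $\frac12\ell^{-3}$ then returns $r+o(1)$, and we mollify and sample as before. Hence the least number of ReLU channels giving vanishing error on both polarities as $D\to\infty$ is one if $\rho\le r_0+\Delta$, and two otherwise.

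## 4 Conclusion

At high resolution, the single flat region of the ReLU does not prevent one channel from measuring centred disks of both polarities. The obstruction appears once the centre can move further than the smallest radius plus the filter radius, and Theorem 1 gives its exact size.

Our constructions are existence results. They use large weights and filters containing many pixels, and we give no rate in $D$. They do not describe what training finds or what a small filter achieves at the resolution used in [1]. The optimal error for a fixed number of filter entries, for blurred data, or under an average loss is not determined here.

## A Details for the filter design

We first solve the design problem for parabolic edges, then transfer the solution to disks.

### A.1 A parabolic model

A *template* is a real function $\Theta\in C_c^\infty(\mathbb R^2)$. Its integral along a parabola of height $p$, slope $q$ and curvature parameter $k$ is
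$$T\Theta(p,q,k)=\int\Theta\big(t,\;p+qt-\tfrac k2t^2\big)\,dt.$$

Suppose that $\Theta$ is supported in $[-R,R]^2$, and that the set of $t$ for which the parabola lies in this square has measure $\mu>0$. This set contains three points at mutual distances at least $\mu/3$. Lagrange interpolation then bounds $|p|+|q|+|k|$ by $C/\mu^2$. Hence
$$|T\Theta(p,q,k)|\le C(1+|p|+|q|+|k|)^{-1/2}.\tag{12}$$
In particular,
$$\Phi_\Theta(k,c)=\iint\big(c\,|T\Theta(p,q,k)|-1\big)_+\,dp\,dq$$
is finite and continuous. Let $\mathcal K$ be the convex cone generated by the functions $\Phi_\Theta$, closed under locally uniform convergence on $\mathbb R\times[\delta,1]$.

Replacing $\Theta(t,y)$ by $\lambda^{-1}\Theta(t/\lambda,\,y+k_*t^2/2)$, with $\lambda>0$, replaces $\Phi_\Theta(k,c)$ by $\lambda^{-1}\Phi_\Theta(\lambda^2(k-k_*),c)$. Thus $\mathcal K$ is invariant under translations and dilations of $k$.

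### A.2 Prescribing the dependence on curvature

**Lemma 2.** *For every continuous $m:\mathbb R\to[0,\infty)$ and every $d\in\{1\}\cup\{7,8,\dots\}$, the function $m(k)c^d$ belongs to $\mathcal K$.*

*Proof.* It suffices to find, for each $\eta\in(0,\frac14)$, a continuous $M\ge0$ such that
$$M(k)c^d\in\mathcal K,\qquad\int_{-1}^1M=1,\qquad\int_{\eta\le|k|\le1}M\le\eta.\tag{13}$$
Indeed, $c^d\int_{-1/2}^{1/2}m(k_*)M(k-k_*)\,dk_*$ then lies in $\mathcal K$, by Riemann sums. As $\eta\to0$, it converges to $m(k)c^d$ uniformly for $|k|\le\frac14$. Applying this to a dilate of $m$ and undoing the dilation gives approximation on any compact set.

**Exponents $d\ge7$.** Fix a template with $T\Theta\not\equiv0$. By (12), the function $M_d(k)=\iint|T\Theta|^d\,dp\,dq$ is continuous and integrable, and it is not identically zero. We have
$$M_d(k)\,c^d=d(d-1)\int_0^\infty\Phi_{\gamma\Theta}(k,c)\,\gamma^{-d-1}\,d\gamma.$$
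The integral converges locally uniformly by Dini's theorem, so it belongs to $\mathcal K$. A sufficiently compressed and normalised copy of $M_d$ satisfies (13).

**Exponent $d=1$: reduction to wave packets.** For complex $\varphi\in C_c^\infty(\mathbb R)$, put
$$U_k\varphi(q)=\int\varphi(t)\,e^{i(qt-kt^2/2)}\,dt.$$
We claim that $c\,\|U_k\varphi\|_1\in\mathcal K$. Take $0\le\omega\in C_c^\infty(\mathbb R)$ with integral $1$, and let $\Theta_L(t,y)=\mathrm{Re}(\varphi(t)e^{iy})\,\omega(y/L)$. Restrict $k$ to a compact set.

A quadratic has at most two monotone pieces. The function
$$t\mapsto\varphi(t)\,e^{-ikt^2/2}\,\omega\big((p+qt-kt^2/2)/L\big)$$
therefore has total variation bounded independently of $p$, $q$ and $L$. Integration by parts gives $|T\Theta_L|\le C/|q|$. For fixed $\gamma$, only a bounded range of $q$ thus contributes to $\Phi_{\gamma\Theta_L}$.

On that range, $T\Theta_L$ vanishes unless $|p|=O(L)$, and
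$$T\Theta_L=\omega(p/L)\,\mathrm{Re}\big(e^{ip}U_k\varphi(q)\big)+O(1/L).$$
Substitute $p=LP$ and average over the rapid oscillation. Uniformly in $(k,c)$, as $L\to\infty$,
$$\frac{\Phi_{\gamma\Theta_L}(k,c)}{\gamma L}\to\frac1{2\pi}\int_0^{2\pi}\!\!\iint\Big(c\,\omega(P)\,|U_k\varphi(q)|\,|\cos\theta|-\frac1\gamma\Big)_+dP\,dq\,d\theta.$$
As $\gamma\to\infty$, the right side increases to the continuous function $\frac2\pi c\|U_k\varphi\|_1$. Dini's theorem proves the claim.

Now take finitely many functions $\varphi_S$ and independent standard complex Gaussians $\zeta_S$. The expectation of $\|U_k\sum_S\zeta_S\varphi_S\|_1$ is a positive constant times
$$M(k)=\int\Big(\sum_S|U_k\varphi_S(q)|^2\Big)^{1/2}dq.\tag{14}$$
By homogeneity, this expectation is a multiple of an average over a compact sphere of coefficients. Hence $M(k)c\in\mathcal K$. It remains to choose packets that are separated near $k=0$ and overlap heavily elsewhere in $[-1,1]$.

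**The Kakeya configuration.** Let $n$ be large, let $\Lambda=4/\eta$, and let $t_j=1-(1-\eta)j/n$ for $0\le j\le n$. For $1\le j\le n$, define
$$g_j(k)=\Lambda\,2^{2n-j}(k-t_j),\qquad g_{n+j}(k)=2^{n-j}(k+t_j).$$
For each $S\subset\{1,\dots,2n\}$, write $q_S(k)=\sum_{j\in S}g_j(k)=q_S(0)+k\tau_S$.

Fix a smooth $\varphi_0\ge0$ of integral $1$ supported in $[-\frac12,\frac12]$, and set $\varphi_S(t)=\varphi_0(t-\tau_S)e^{-iq_S(0)t}$. A change of variable gives
$$|U_k\varphi_S(q)|=|U_k\varphi_0(q-q_S(k))|.$$
For $|k|\le1$, we also have
$$|U_k\varphi_0(q)|\ge\tfrac12\ \text{ if }|q|\le1,\qquad\int(1+q^2)\,|U_k\varphi_0(q)|^2\,dq\le C.\tag{15}$$
The first bound holds because the phase has modulus at most $5/8$. The second follows from Plancherel's theorem.

**Separation for $|k|\le\eta/2$.** Both $|k-t_j|$ and $|k+t_j|$ decrease with $j$ and lie in $[\eta/2,2]$. Moreover $|g_n|\ge2^{n+1}$ and $|g_{n+1}|\le2^n$. Thus $|g_{j+1}|\le|g_j|/2$ for every $j<2n$.

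If $i$ is the first index at which $S$ and $S'$ differ, then
$$|q_S-q_{S'}|\ge|g_i|-\sum_{j>i}|g_j|\ge|g_{2n}|\ge\eta/2.$$
Restricting (14) to intervals of length $\eta/2$ centred at the $q_S$, and using (15), gives $M(k)\ge4^n\eta/4$. Therefore
$$\int_{-1}^1M\ge4^n\eta^2/4.\tag{16}$$

**Compression for $\eta\le|k|\le1$.** Fix an index $i$ and group the sets $S$ according to $S\cap\{1,\dots,i\}$. There are $2^i$ groups, each of size $N=2^{2n-i}$. Within a group, all the $q_S(k)$ lie within distance
$$W=1+\sum_{l>i}|g_l(k)|$$
of a common point $q_*$.

Apply Cauchy–Schwarz with the weight $1+(q-q_*)^2/W^2$, which is at most $3+2(q-q_S)^2$ for each member of the group. By (15), the integral (14) formed from one group is at most $C\sqrt{WN}$. Summing over the groups gives
$$M(k)\le C\,4^n\sqrt{W/N}.$$

Suppose that $|k|\in[t_j,t_{j-1}]$. Then $\big||k|-t_l\big|\le(l-j+1)/n$ for $j<l\le n$.

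- If $k>0$, take $i=j$. Then $W\le1+3\Lambda N/n+2^{n+1}$.
- If $k<0$, take $i=n+j$. Then $W\le1+3N/n$.

In both cases, $W/N\le3\Lambda/n+3\cdot2^{j-n}$. Each interval $[t_j,t_{j-1}]$ has length at most $1/n$, so
$$\int_{\eta\le|k|\le1}M\le C_\eta\,4^n\,n^{-1/2}.$$
Together with (16), this gives (13) after normalisation, for $n$ large. ∎

### A.3 From parabolas to disks

Given a template $\Theta$, a unit vector $\nu$, an offset $v$ and a scale $\ell$, define the *element*
$$h(y)=\partial_\nu\Big[\ell^{-1}\,\Theta\Big(\frac{(y-v)\cdot\nu^\perp}{\ell},\frac{(y-v)\cdot\nu}{\ell^2}\Big)\Big],$$
where $\nu^\perp=(\nu_2,-\nu_1)$. It has zero integral and first moments $O(\ell^2)$, and it is supported within $O(\ell)$ of $v$. We call the points $\pm r\nu-v$ its *spots*.

**Lemma 3.** *The response of an element is bounded independently of $\ell$. For every $\theta\in(0,1]$ and all small $\ell$, there are sets $Q_\pm$ of area $O(\ell^3)$, within $O(\ell)$ of the spots $\pm r\nu-v$, such that $|s_r|\le\theta$ outside $Q_+\cup Q_-$ and*
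$$\ell^{-3}\int_{Q_\pm}(c|s_r|-1)_+\to r\,\Phi_\Theta(\pm1/r,c)\qquad\text{as }\ell\to0.$$
*All estimates are uniform in $r\in[r_0,r_1]$ and $c\in[\delta,1]$.*

*Proof.* We may take $\nu=(0,1)$ and $v=0$, with $\Theta$ supported in $[-R,R]^2$. Integrating along vertical chords gives $s_r=s^+-s^-$, where
$$s^\pm(x)=\int_{|x_1+\ell t|<r}\Theta(t,P_\pm(t))\,dt,\qquad P_\pm(t)=\frac{\pm\sqrt{r^2-(x_1+\ell t)^2}-x_2}{\ell^2}.$$
This proves boundedness.

Let $A>R$. If $|x_1|\ge A\ell$ and $|t|\le R$, then $P_\pm'$ has constant sign and modulus at least $(A-R)/r_1$. Hence $|s^\pm|\le2Rr_1\|\Theta\|_\infty/(A-R)$, which is at most $\theta/2$ for large $A$.

If $|x_1|\le A\ell$, use the coordinates
$$x_1=\mp r\ell q,\qquad x_2=\pm\sqrt{r^2-x_1^2}-\ell^2p,$$
whose Jacobian has modulus $r\ell^3$. Taylor expansion gives $P_\pm(t)=p+qt\mp t^2/(2r)+O(\ell^2)$ for $|t|\le R$. Thus
$$s^\pm=T\Theta(p,q,\pm1/r)+O(\ell^2),$$
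and $s^\pm=0$ for $|p|\ge A'$, where $A'$ is a sufficiently large constant.

Let $Q_\pm$ be the set where $|x_1|\le A\ell$ and $|p|\le A'$. These two sets are disjoint for small $\ell$. By (12), we may take $A$ and $A'$ so large that the corresponding range of $(p,q)$ contains every point where $|T\Theta|\ge1$. Changing variables gives the stated limit. ∎

*Proof of Lemma 1.* For each probe, choose a continuous $\tilde m\ge0$ on $\mathbb R$ that vanishes for $k\le0$ and satisfies $\tilde m(1/r)=m(r)/r$ for $r\in[r_0,r_1]$. By Lemma 2, we can approximate $\tilde m(k)c^d$ arbitrarily well for $|k|\le1/r_0$ by a finite sum $\sum_i\lambda_i\Phi_{\Theta_i}$ with $\lambda_i>0$.

For each term, take two elements with templates $\Theta_i$ and $-\Theta_i$, direction $\nu$ and scale $\lambda_i^{1/3}\ell$. Let $h_\ell$ be the sum of these elements over all probes, and let $J$ be their number.

Give each element an offset close to that of its probe. The spots of two elements can coincide for some $r$ only if the difference of their offsets lies in a finite union of segments. Generic, arbitrarily small perturbations therefore make all spots distinct for every $r$. By compactness, their mutual distances are then bounded below.

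Apply Lemma 3 with $\theta=1/(2J)$. Outside the sets $Q_\pm$ of all the elements, the total response has modulus at most $\frac12$, so the integrand in (8) vanishes. Applying Lemma 3 with arbitrarily small $\theta$ shows that each element's response tends uniformly to zero away from its own spots. This proves (ii), and (i) holds element by element.

On each set $Q_\pm$, the other elements change the response by $o(1)$, and hence change the integral by $o(\ell^3)$. The elements thus contribute additively to (8), up to $o(1)$.

Finally, $(cs-1)_++(-cs-1)_+=(|c||s|-1)_+$. By Lemma 3, the pair with templates $\pm\Theta_i$ contributes
$$\lambda_i\,r\sum_\pm a_0(z\pm r\nu-v)\,\Phi_{\Theta_i}(\pm1/r,|c|),$$
up to $o(1)$ and an error that tends to zero with the perturbation of the offsets. Since $\tilde m(-1/r)=0$, summing over $i$ gives $a_0(z+r\nu-v)\,m(r)\,|c|^d$ to any prescribed accuracy. Choosing first the templates, then the offsets, and then $\ell$ proves (8). ∎
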